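# Exactness and limits of the SDP relaxation for optimal active power flow on trees with variable voltage magnitudes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study an optimal power flow problem on a tree. Every node carries two-sided bounds on its voltage magnitude and on its active injection, the lines may carry angle and loss limits, and reactive power is unconstrained. For fixed magnitudes, Desveaux and Handa proved under an angle condition that a non-empty feasible set has the same Pareto-front as its semi-definite relaxation. They left the case of variable magnitudes open. We prove that their theorem remains true when the magnitudes are fixed only at the ends of the lines that the lower injection bounds can overload. A cut inequality, tested in linear time, is sufficient to exclude all such lines. Moreover, feasibility and the angle condition can be replaced by the existence of one operating point that has moderate angles and meets the lower bounds. Under these hypotheses the relaxation may have solutions of higher rank, but a second relaxed program returns a global optimum. The hypothesis on the magnitudes cannot be dropped. On every tree with at least three nodes, one free magnitude on one such line can destroy exactness, and the problem is NP-hard when the cut inequality holds only up to a factor $1+\varepsilon$.

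**Keywords** Distribution network · Optimal power flow · Semi-definite relaxation · Pareto-front · NP-hardness

**Mathematics Subject Classification** 90C22 · 90C26 · 90C35 · 90C90

## 1 Introduction

An optimal power flow (OPF) problem asks for the cheapest operating point of an electrical network within the limits of its equipment. The powers are quadratic functions of the complex voltages, so the problem is not convex. A standard remedy, proposed by Bai et al. (2008), is to write it in terms of a positive semi-definite matrix of rank one and to forget the rank. This semi-definite (SDP) relaxation is called exact when it preserves the optimal value.

On a tree, the main obstacle to exactness comes from the lower bounds on the injections, which the relaxation can meet by creating fictitious losses. Earlier results avoid this obstacle in three ways [see Low (2014) for a survey]:

- Some lower bounds are removed. Zhang and Tse (2013) allow variable magnitudes and upper bounds on reactive power, but two adjacent nodes may not both have an active lower bound. Lavaei et al. (2014, Sect. IV) treat variable magnitudes with angle limits and no lower bound at all.
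- The injection of the substation is left free and the upper voltage bounds are assumed not to bind, together with a condition on the line parameters (Gan et al. 2015).
- All the magnitudes are fixed and each angle difference is at most $\arctan(b_{ik}/g_{ik})$, where $g_{ik}-jb_{ik}$ is the admittance of the line (Lavaei et al. 2014).

In the third setting, Desveaux and Handa (2023, Theorem 5) give a complete proof that the feasible set, if non-empty, has the same Pareto-front as its relaxation. They leave open the extension to variable magnitudes in the presence of lower bounds. The counterexamples of Kocuk et al. (2016) and the NP-hardness theorem of Lehmann et al. (2016) do not settle this question, because they rely on reactive power constraints.

The purpose of this paper is to answer it. We call a line *critical* if it leaves a group of nodes that may be unable to export its minimal production (Definition 3). Reactive power is unconstrained throughout. Our results are the following.

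- Suppose that the magnitudes are fixed at the ends of the critical lines, and that some operating point with angles at most $\arctan(b_{ik}/g_{ik})$ meets the lower bounds. Then the two Pareto-fronts coincide (Theorem 5). This contains the theorem of Desveaux and Handa. When no line is critical, all the magnitudes may vary.
- Under the same hypotheses, a second program produces an optimal matrix of rank one. If the loss limits exclude no magnitudes, a linear-time recursion finds the required operating point or shows that there is none (Theorem 7).
- The extension without a hypothesis on critical lines is false on every tree with at least three nodes (Theorem 9). The problem is NP-hard as soon as our sufficient test for the absence of critical lines is weakened by a factor $1+\varepsilon$ (Theorem 10).

We know of no earlier exactness theorem for AC trees that allows a voltage interval and binding two-sided active bounds at every node. Our results complement those of Zhang and Tse and of Gan et al., which include reactive constraints.

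The paper is organized as follows. Section 2 describes the model and its relaxation, and Sect. 3 recalls the notion of Pareto-front. Section 4 collects the facts that concern a single line. Section 5 proves the exactness theorem and explains how to use it. Section 6 contains the examples and the negative results, and Sect. 7 concludes.

## 2 Model of the distribution network

### 2.1 Geometry of the network

The network is a tree $\Sigma=(S,E)$ with $S=\{1,\dots,m\}$ and $m\ge2$. We write $i\sim k$ when $\{i,k\}\in E$, and $\mathcal E$ is the set of oriented edges $(i,k)$ with $i\sim k$.

A *cluster* is a non-empty set $C\subset S$ that induces a connected subgraph. Its *inner lines* have both ends in $C$. Its *boundary* is

$$\partial C=\{(i,k)\in\mathcal E:\ i\in C,\ k\notin C\}.$$

In particular, $S$ is a cluster with empty boundary. Inequalities between vectors are componentwise.

### 2.2 Physical formulation

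Node $i$ has voltage $v_i=V_ie^{j\theta_i}$, and we set $\theta_{ik}=\theta_i-\theta_k$. Line $\{i,k\}$ has admittance $y_{ik}=g_{ik}-jb_{ik}$ with $g_{ik},b_{ik}>0$. With $\alpha_{ik}=\arctan(b_{ik}/g_{ik})$, the active flow from $i$ to $k$ is

$$
\begin{aligned}
F_{ik}&=g_{ik}V_i^2+V_iV_k\,(b_{ik}\sin\theta_{ik}-g_{ik}\cos\theta_{ik})\\
&=g_{ik}V_i^2-|y_{ik}|\,V_iV_k\cos(\theta_{ik}+\alpha_{ik}).
\end{aligned}\tag{1}
$$

The loss on the line is $F_{ik}+F_{ki}=g_{ik}|v_i-v_k|^2$, and the injection at node $i$ is $P_i=\sum_{k\sim i}F_{ik}$. The network constraints are

$$\underline V_i\le V_i\le\overline V_i,\qquad |\theta_{ik}|\le\overline\theta_{ik},\qquad F_{ik}+F_{ki}\le\overline F_{ik}.\tag{2}$$

Here $0<\underline V_i\le\overline V_i$, $\overline\theta_{ik}=\overline\theta_{ki}\in(0,\pi/2]\cup\{\pi\}$ and $\overline F_{ik}=\overline F_{ki}\in(0,+\infty]$. The values $\pi$ and $+\infty$ mean that the limit is absent. We keep both line limits because they are no longer equivalent when the magnitudes vary. Node $i$ is *regulated* if $\underline V_i=\overline V_i$.

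A *state* is a pair $x=(V,\theta)$ satisfying (2), where $\theta=(\theta_{ik})_{(i,k)\in\mathcal E}$ and $\theta_{ki}=-\theta_{ik}$. Since $\Sigma$ is a tree, every such family derives from real phases $\theta_i$. The angles of different lines can therefore be chosen independently.

Given finite bounds $\underline P\le\overline P$ and a continuous cost $J$, strictly increasing in the sense of Sect. 3, we consider

$$\min\ J(P(x))\quad\text{s.t.}\quad x\text{ is a state},\quad \underline P\le P(x)\le\overline P.\tag{OPF}$$

### 2.3 Semi-definite reformulation

For a Hermitian matrix $W$ of order $m$, set

$$F_{ik}(W)=g_{ik}W_{ii}-g_{ik}\operatorname{Re}W_{ik}+b_{ik}\operatorname{Im}W_{ik},\qquad P_i(W)=\sum_{k\sim i}F_{ik}(W).\tag{3}$$

Let $\mathcal W$ be the set of matrices $W\succeq0$ that satisfy, for all nodes and lines,

$$\underline V_i^2\le W_{ii}\le\overline V_i^2,\qquad|\arg W_{ik}|\le\overline\theta_{ik},\qquad F_{ik}(W)+F_{ki}(W)\le\overline F_{ik},$$

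with $\arg0=0$. This set is convex and compact. A state $x$ gives a matrix $W(x)=vv^*\in\mathcal W$ with the same flows, and every matrix of rank one in $\mathcal W$ has this form. The relaxation of (OPF) is

$$\min\ J(P(W))\quad\text{s.t.}\quad W\in\mathcal W,\quad\underline P\le P(W)\le\overline P.\tag{SDP}$$

It is a convex problem when $J$ is convex.

### 2.4 Set reformulation

Let $\mathcal P_\theta$ be the set of injections of all states, and let $\mathcal P_P=\{P:\underline P\le P\le\overline P\}$. The feasible injections of (OPF) and (SDP) form the sets

$$\mathcal P=\mathcal P_\theta\cap\mathcal P_P,\qquad\widehat{\mathcal P}=\{P(W):W\in\mathcal W\}\cap\mathcal P_P.$$

Writing $\operatorname{conv}$ for the convex hull, we have $\mathcal P\subset\operatorname{conv}(\mathcal P_\theta)\cap\mathcal P_P\subset\widehat{\mathcal P}$.

On a tree, positive semi-definite $2\times2$ blocks on the edges, with matching diagonals, can always be completed into a positive semi-definite matrix (Grone et al. 1984). Hence, when all nodes are regulated and the line limits are written as angle limits, $\widehat{\mathcal P}$ is the convexified set of Desveaux and Handa (2023).

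## 3 Pareto-front

We write $p\prec q$ when $p\le q$ and $p\ne q$.

**Definition 1** The Pareto-front $\mathcal O(\mathcal A)$ of $\mathcal A\subset\mathbb R^n$ is the set of points $q\in\mathcal A$ such that no $p\in\mathcal A$ satisfies $p\prec q$. A function $J$ is strictly increasing if $p\prec q$ implies $J(p)<J(q)$.

The minimizers of a strictly increasing function lie on the Pareto-front. We shall compare fronts by means of the following elementary fact.

**Proposition 1** *Let $\mathcal A\subset\mathcal B\subset\mathbb R^n$. If for every $q\in\mathcal B$ there is $p\in\mathcal A$ with $p\le q$, then $\mathcal O(\mathcal A)=\mathcal O(\mathcal B)$.*

*Proof* If $q\in\mathcal O(\mathcal B)$, the associated point $p$ equals $q$. Thus $q\in\mathcal A$, and so $q\in\mathcal O(\mathcal A)$. If $q\in\mathcal A\setminus\mathcal O(\mathcal B)$, there are $q'\in\mathcal B$ and $p\in\mathcal A$ with $p\le q'\prec q$, so $q\notin\mathcal O(\mathcal A)$. □

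## 4 Study of one transmission line

### 4.1 The normal range of angles

The magnitudes that occur in some state form the set

$$\mathcal V=\{V:\ \underline V\le V\le\overline V,\ \ g_{ik}(V_i-V_k)^2\le\overline F_{ik}\text{ for all }i\sim k\},$$

which we assume non-empty. For $V\in\mathcal V$, define

$$\beta_{ik}(V)=\min\left\{\overline\theta_{ik},\ \alpha_{ik},\ \arccos\left(\max\left\{0,\frac{V_i^2+V_k^2-\overline F_{ik}/g_{ik}}{2V_iV_k}\right\}\right)\right\}.\tag{4}$$

This is a continuous function of $(V_i,V_k)$.

**Definition 2** A state is *normal* if $|\theta_{ik}|\le\alpha_{ik}$ on every line. A *reference state* is a normal state $x^\star$ with $P(x^\star)\ge\underline P$.

Thus $(V,\theta)$ is a normal state exactly when $V\in\mathcal V$ and $|\theta_{ik}|\le\beta_{ik}(V)$ on every line. A reference state need not satisfy the upper bounds $\overline P$.

We shall use two properties of a line.

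**(M)** For fixed magnitudes, increasing $\theta_{ik}$ within $[-\alpha_{ik},\alpha_{ik}]$ strictly increases $F_{ik}$ and strictly decreases $F_{ki}$. This follows from (1).

**(C)** The quantity $(V_i-V_k)^2$ is a convex function of $(V_i^2,V_k^2)$, because the geometric mean is concave.

### 4.2 Removal of the fictitious losses

The next lemma is the usual step in the absence of lower bounds [see Zhang and Tse (2013), Lavaei et al. (2014) and Low (2014)].

**Lemma 1** *Let $W\in\mathcal W$ and $V_i=\sqrt{W_{ii}}$. There is a normal state $x=(V,\theta)$ such that $F_{ik}(x)\le F_{ik}(W)$ for all $(i,k)\in\mathcal E$, and such that $P(x)=P(W)$ only if $W=W(x)$.*

*Proof* Fix a line. Since $|W_{ik}|\le V_iV_k$, we may set $\phi=\arcsin(\operatorname{Im}W_{ik}/(V_iV_k))$, and then $|\phi|\le|\arg W_{ik}|\le\overline\theta_{ik}$. The number $V_iV_ke^{j\phi}$ has the same imaginary part as $W_{ik}$ and a real part at least as large. By (3), substituting it for $W_{ik}$ either changes nothing or strictly decreases both flows.

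If $|\phi|\le\alpha_{ik}$, take $\theta_{ik}=\phi$. Otherwise, orient the line so that $\alpha_{ik}<\phi\le\pi/2$ and take $\theta_{ik}=\alpha_{ik}$. By (1), both flows then decrease strictly, because $\cos2\alpha_{ik}>\cos(\phi+\alpha_{ik})$ and $1>\cos(\alpha_{ik}-\phi)$. The loss has not increased, so these angles define a normal state $x$.

If $P(x)=P(W)$, no flow has decreased, so $W_{ik}=v_i\overline{v_k}$ on every line. Write $W$ as a Gram matrix. Equality holds in the Cauchy–Schwarz inequality along each line, and $\Sigma$ is connected, so all the vectors are collinear. Hence $W$ has rank one, and its entries on the diagonal and on the lines give $W=vv^*$. □

## 5 General distribution network

### 5.1 Critical lines

**Definition 3** A cluster $C$ is *overloaded* in a normal state $x=(V,\theta)$ if

$$P_i(x)<\underline P_i\quad\text{for all }i\in C,\qquad\theta_{ik}=\beta_{ik}(V)\quad\text{for all }(i,k)\in\partial C.$$

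A line is *critical* if one of its orientations belongs to the boundary of a cluster that is overloaded in some normal state. We denote by $K$ the set of ends of the critical lines.

An overloaded cluster exports as much as the normal range allows, and yet all its nodes remain below their lower bounds. Criticality depends neither on $J$ nor on $\overline P$. A line may be congested at the optimum without being critical.

We consider two assumptions.

**Assumption A₁** *Every state is normal.*

**Assumption A₂** *Every node of $K$ is regulated.*

Assumption A₁ holds under the angle condition $\overline\theta_{ik}\le\alpha_{ik}$ of Desveaux and Handa. It makes every feasible state a reference state, and this is its only role here. Assumption A₂ holds trivially when all the magnitudes are fixed.

To check A₂ from the data, define the *capacity* of $(i,k)\in\mathcal E$ by

$$c_{ik}=\min\{F_{ik}:\ \theta_{ik}=\beta_{ik}(V)\}.\tag{5}$$

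The minimum is taken over the pairs $(V_i,V_k)$ within their bounds such that $g_{ik}(V_i-V_k)^2\le\overline F_{ik}$. By analogy with the theorem of Gale (1957) on lossless flows, we introduce the *cut inequality*

$$\sum_{i\in C}\underline P_i\le\sum_{(i,k)\in\partial C}c_{ik}.\tag{6}$$

**Proposition 2** *A cluster that satisfies (6) is overloaded in no normal state. In particular, if (6) holds for every cluster $C\neq S$, then no line is critical and A₂ holds.*

*Proof* If $C$ is overloaded in $x$, then, since the losses on the inner lines are non-negative,

$$\sum_{i\in C}\underline P_i>\sum_{i\in C}P_i(x)\ge\sum_{(i,k)\in\partial C}F_{ik}(x)\ge\sum_{(i,k)\in\partial C}c_{ik}.$$

The second assertion follows because $\partial S=\varnothing$. □

The clusters need not be enumerated. Two sweeps of the tree compute all the numbers

$$e_{ik}=\underline P_i+\sum_{n\sim i,\ n\ne k}\max\{e_{ni},-c_{in}\}.$$

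The two terms of the maximum correspond to $n\in C$ and $n\notin C$. By induction, (6) holds for all clusters with $(i,k)\in\partial C$ exactly when $e_{ik}\le c_{ik}$. For A₂, it is enough to check this in both directions on the lines that have an unregulated end.

Without loss limits, (1) gives $c_{ik}\ge0$ as soon as $b_{ik}\sin\beta_{ik}\ge g_{ik}(1-\underline V_i/\overline V_k)$. This covers, for example, magnitudes in $[0.95,1.05]$ with $b_{ik}\ge g_{ik}$ and $\overline\theta_{ik}\ge6^\circ$. When a loss limit is tight compared with the voltage intervals, $c_{ik}$ may be negative and the test is more restrictive.

### 5.2 Exactness of the relaxation

For a node $i$ of a cluster $C$, let $P_i^C=\sum_{k\sim i,\,k\in C}F_{ik}$. We begin with a comparison principle, which is a local form of Lemma 4 of Desveaux and Handa (2023).

**Lemma 2** *Let $x$ and $x'$ be normal states with the same magnitudes on a cluster $C$.*

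1. *If $P^C_i(x)\le P^C_i(x')$ for all $i\in C$, then all these inequalities are equalities.*
2. *If $P_i(x)<P_i(x')$ for all $i\in C$, then $F_{ik}(x)<F_{ik}(x')$ for some $(i,k)\in\partial C$.*

*Proof* 1. Choose phases for both states, and let $M$ be the set of nodes of $C$ at which $\theta_i-\theta_i'$ is largest. Let $i\in M$. Every neighbor $k\in C$ of $i$ satisfies $\theta_{ik}\ge\theta'_{ik}$, hence $F_{ik}(x)\ge F_{ik}(x')$ by (M). The hypothesis at $i$ forces equality in each term, so $\theta_{ik}=\theta_{ik}'$ and $k\in M$. As $C$ is connected, $M=C$. The two states therefore agree on all the inner lines.

2\. Otherwise, subtracting the boundary flows gives $P^C_i(x)<P^C_i(x')$ for all $i\in C$, contrary to the first statement. □

The next lemma plays the role of the augmenting path argument for maximum flows.

**Lemma 3** *Let $p\ge\underline P$, and let $x^0$ be a normal state with $P(x^0)\le p$. There is a normal state $x$, with the same magnitudes and with $P(x)\le p$, which is a reference state or has an overloaded cluster.*

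*Proof* The normal states with the given magnitudes and with $P\le p$ form a non-empty compact set. On this set, minimize

$$\Phi(x)=\sum_{i\in S}\max\{P_i(x),\underline P_i\}.$$

Among the minimizers, choose $x$ so that $D=\{i:P_i(x)<\underline P_i\}$ has the largest cardinality. If $D$ is empty, $x$ is a reference state.

Otherwise, let $C$ be a connected component of $D$ and let $(i,k)\in\partial C$, so that $k\notin D$. Suppose that $\theta_{ik}<\beta_{ik}(V)$, and increase this angle slightly. Then $P_i$ stays below $\underline P_i\le p_i$, $P_k$ strictly decreases by (M), and the other injections do not change. If $P_k(x)>\underline P_k$, then $\Phi$ decreases. If $P_k(x)=\underline P_k$, then $\Phi$ is unchanged and $D$ gains the node $k$. Both cases contradict the choice of $x$, so $C$ is overloaded. □

The difficulty with variable magnitudes is that the magnitudes selected by the relaxation may carry no reference state. The fixed-magnitude theorem then does not apply to them. We overcome this by moving the magnitudes as far as possible towards those of a reference state. The following lemma uses neither A₁ nor A₂.

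**Lemma 4** *Let $x^\star=(V^\star,\theta^\star)$ be a reference state and let $p\ge\underline P$. Let $x^0=(V^0,\theta^0)$ be a normal state such that $P(x^0)\le p$ and $V^0=V^\star$ on $K$. Then there is a normal state $x=(V,\theta)$ such that*

$$\underline P\le P(x)\le p$$

*and each $V_i$ lies in the closed interval with ends $V_i^0$ and $V_i^\star$.*

*Proof* Let $X$ be the set of normal states with $P\le p$ whose magnitudes lie in these intervals. It is compact and contains $x^0$. Choose $x=(V,\theta)\in X$ minimizing

$$\Delta(V)=\sum_{i\in S}\left|V_i^2-(V_i^\star)^2\right|.$$

By Lemma 3, we may change its angles so that $x$ is a reference state, in which case we are done, or has an overloaded cluster $C$. We show that the second case is impossible. Note that both ends of each line of $\partial C$ belong to $K$, where $V=V^\star$.

*1st step: $V$ and $V^\star$ differ on $C$.* For $(i,k)\in\partial C$ we have $\theta_{ik}=\beta_{ik}(V)=\beta_{ik}(V^\star)\ge\theta^\star_{ik}$, hence $F_{ik}(x)\ge F_{ik}(x^\star)$. We also have $P_i(x)<\underline P_i\le P_i(x^\star)$ on $C$. If $V=V^\star$ on $C$, this contradicts Lemma 2(2).

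*2nd step: $\Delta$ can be decreased.* For $t\in[0,1]$, define

$$V_i(t)^2=(1-t)V_i^2+t(V_i^\star)^2\quad(i\in C),\qquad V_i(t)=V_i\quad(i\notin C).$$

A line that is not an inner line of $C$ keeps the magnitudes at both of its ends. On the inner lines, the constraint defining $\mathcal V$ is preserved by (C). Hence $V(t)\in\mathcal V$.

Let $\theta_{ik}(t)$ be the projection of $\theta_{ik}$ onto $[-\beta_{ik}(V(t)),\beta_{ik}(V(t))]$. We obtain normal states $x(t)$ that depend continuously on $t$, with $x(0)=x$. The injections outside $C$ are constant. Those in $C$ remain below $\underline P_i\le p_i$ for small $t$. Thus $x(t)\in X$ for small $t>0$. By the first step, $\Delta(V(t))<\Delta(V)$, which is a contradiction. □

We can now prove the main result. Given a reference state $x^\star$, define $d(W)\in\mathbb R^m$ by

$$d_i(W)=\left|W_{ii}-(V_i^\star)^2\right|.$$

**Theorem 5** *Suppose that A₂ holds and that a reference state $x^\star$ exists. The latter is true in particular if A₁ holds and $\mathcal P\ne\varnothing$.*

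1. *The set $\mathcal P$ is empty if and only if $\widehat{\mathcal P}$ is empty, and*
$$\mathcal O(\mathcal P)=\mathcal O(\widehat{\mathcal P}).$$
2. *Let $W$ be feasible for (SDP). If $(P(W),d(W))\in\mathbb R^{2m}$ is Pareto-optimal among the vectors of this form given by feasible matrices, then $W$ has rank one.*

*Proof* Let $W$ be feasible for (SDP), and let $x^0=(V^0,\theta^0)$ be the state given by Lemma 1. By A₂, $V^0=V^\star$ on $K$. Lemma 4 with $p=P(W)$ gives a normal state $x=(V,\theta)$ such that

$$\underline P\le P(x)\le P(W)\le\overline P,\qquad d(W(x))\le d(W).$$

In particular $P(x)\in\mathcal P$, and the first statement follows from Proposition 1.

Under the hypothesis of the second statement, we must have $P(x)=P(W)$ and $d(W(x))=d(W)$. Since $V_i$ lies between $V_i^0$ and $V_i^\star$, the last equality gives $V=V^0$. Now $P(x^0)\le P(W)=P(x)$, so Lemma 2(1) with $C=S$ gives $P(x^0)=P(W)$. By Lemma 1, $W=W(x^0)$. □

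When all nodes are regulated, the first statement contains Theorem 5 of Desveaux and Handa (2023). Even in that case it is more general, since the angle condition is required of one state instead of all states.

If the cut inequality also holds for the whole network, no reference state has to be supplied.

**Corollary 1** *If (6) holds for every cluster, including $S$, then every solution of (SDP) has rank one. This is the case when $\underline P\le0$ and all capacities are non-negative.*

*Proof* By Proposition 2, no cluster is ever overloaded. Hence $K=\varnothing$, and Lemma 3 with $p$ large shows that every $V\in\mathcal V$ carries a reference state. Given a solution $W$, choose one with $(V^\star_i)^2=W_{ii}$. Then $d(W)=0$ and $P(W)\in\mathcal O(\widehat{\mathcal P})$, so Theorem 5(2) applies. □

A sign condition of this kind appears for direct current networks in Gan and Low (2014). When A₂ fails, the error of the relaxation is controlled by the voltage intervals on $K$ alone.

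**Corollary 2** *Suppose that there are no loss limits and that a reference state exists. Let $\delta\geq0$ satisfy $\overline V_i-\underline V_i\le\delta$ on $K$, and let $V_{\max}=\max_i\overline V_i$. For every $p\in\widehat{\mathcal P}$, there is a state $x$ with $\underline P\le P(x)\le p+\eta$, where*

$$\eta_i=4\delta V_{\max}\sum_{k\sim i,\ \{i,k\}\cap K\ne\varnothing}|y_{ik}|.$$

*This state may exceed $\overline P$ by at most $\eta$.*

*Proof* Write $p=P(W)$ and take the state given by Lemma 1. Replace its magnitudes on $K$ by those of the reference state, and keep its angles. Without loss limits, the result $x^0$ is a normal state. By (1), we have $|\partial F_{ik}/\partial V_i|\le3|y_{ik}|V_{\max}$ and $|\partial F_{ik}/\partial V_k|\le|y_{ik}|V_{\max}$. Hence $P(x^0)\le p+\eta$, and we apply Lemma 4 with $p+\eta$. □

### 5.3 Feasibility and recovery of a solution

It remains to find a reference state. We call a state *extreme* if $V_i\in\{\underline V_i,\overline V_i\}$ for all $i$.

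**Assumption A₃** *The loss limits exclude no magnitudes, that is, $\mathcal V=\{V:\underline V\le V\le\overline V\}$.*

**Lemma 6** *Suppose that A₂ and A₃ hold. If a reference state exists, then an extreme one exists.*

*Proof* Let $x^\star$ be a reference state with $\underline V_n<V^\star_n<\overline V_n$ for some $n$. Define $V^-$ and $V^+$ from $V^\star$ by replacing $V_n^\star$ with $\underline V_n$ and $\overline V_n$. It suffices to show that one of them carries a reference state, since we can then repeat the argument at the other nodes.

Suppose that neither does. By A₃ and Lemma 3, there are normal states $x^\pm$ with magnitudes $V^\pm$ and overloaded clusters $C^\pm$. By A₂, the lines of $\partial C^\pm$ have regulated ends, so

$$F_{ik}(x^\pm)\ge F_{ik}(x^\star)\tag{7}$$

for all $(i,k)\in\partial C^\pm$. Lemma 2(2) then shows that $n\in C^+$ and $n\in C^-$. Hence $B=C^+\cap C^-$ is a cluster containing $n$, and $\partial B\subset\partial C^+\cup\partial C^-$.

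We claim that (7) holds on $\partial B$ for both signs. By symmetry, it is enough to treat $x^+$ and an edge $(i,k)\in\partial B\setminus\partial C^+$. This edge belongs to $\partial C^-$, so its ends are regulated, and $k\in C^+$. Let $C'$ be the part of $C^+$ that lies on the side of $k$ when the line $\{i,k\}$ is removed. It is a cluster that does not contain $n$, and $\partial C'\subset\partial C^+\cup\{(k,i)\}$. Lemma 2(2) applied to $C'$, together with (7), gives $F_{ki}(x^+)<F_{ki}(x^\star)$. By (M), $F_{ik}(x^+)>F_{ik}(x^\star)$, which proves the claim.

It follows that $P_i^B(x^\pm)<P_i^B(x^\star)$ for all $i\in B$. Some convex combination of $W(x^+)$ and $W(x^-)$ has the same diagonal as $W(x^\star)$. Lemma 1 turns it into a normal state $x$ with magnitudes $V^\star$ and with $P_i^B(x)<P_i^B(x^\star)$ on $B$. This contradicts Lemma 2(1). □

Lemma 6 reduces the search to a dynamic program with two values per node. Dynamic programming on discretized variables was used for OPF by Dvijotham et al. (2017); here no discretization is needed.

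Root the tree at node 1. For a node $i$ with parent $k$ and for $u\in\{\underline V_k,\overline V_k\}$, set

$$
\begin{aligned}
M_i(u)=\max\Big\{F_{ki}:\ &V_k=u,\quad V_i\in\{\underline V_i,\overline V_i\},\quad|\theta_{ik}|\le\beta_{ik}(V),\\
&F_{ik}+\sum_{n\text{ child of }i}M_n(V_i)\ge\underline P_i\Big\},
\end{aligned}\tag{8}
$$

with $\max\varnothing=-\infty$. Finally, if (SDP) has optimal value $\widehat J$ and $x^\star$ is a reference state, we consider

$$\min\ \sum_{i\in S}d_i(W)\quad\text{s.t.}\quad W\text{ is feasible for (SDP)},\quad J(P(W))\le\widehat J.\tag{SDP$'$}$$

The objective is convex, and it is affine on $\mathcal W$ when $x^\star$ is extreme. Auxiliary objectives have been used before to look for solutions of rank one [see Madani et al. (2015) and Molzahn et al. (2017)]. The present one comes with a guarantee.

**Theorem 7** *Suppose that A₂ holds.*

1. *Under A₃, the recursion (8) finds a reference state, or shows that there is none, with $O(m)$ arithmetic operations and evaluations of elementary functions.*
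2. *If (SDP) is infeasible, or if A₁ holds and there is no reference state, then (OPF) is infeasible.*
3. *If (SDP) is feasible and a reference state exists, then (SDP′) has a solution. Each of its solutions has the form $W(x)$, where $x$ is a global solution of (OPF).*

*Proof* 1. By induction from the leaves, $M_i(u)$ is the largest flow that $k$ can send to $i$ when $V_k=u$, the angles are normal, and the nodes of the subtree of $i$ have extreme magnitudes and meet their lower bounds. An extreme reference state therefore exists if and only if

$$\sum_{n\text{ child of }1}M_n(u)\ge\underline P_1\quad\text{for some }u\in\{\underline V_1,\overline V_1\}.$$

It is recovered by following the maximizers down the tree. Lemma 6 shows that nothing is lost by considering only extreme states. For given $u$ and $V_i$, (M) shows that the best angle in (8) is the smallest admissible one, and (1) gives it in closed form.

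2\. Every feasible state gives a feasible matrix and, under A₁, is a reference state.

3\. A solution $W$ exists by compactness. Suppose that a feasible matrix $W'$ satisfies $(P(W'),d(W'))\prec(P(W),d(W))$. If $P(W')\ne P(W)$, then $J(P(W'))<\widehat J$, which is impossible. Otherwise, $W'$ is feasible for (SDP′) and has a smaller objective, which is also impossible. By Theorem 5(2), $W=W(x)$ for a feasible state $x$. Its cost $\widehat J$ is a lower bound for (OPF), so $x$ is optimal. □

## 6 Examples and sharpness

All the computations of this section are exact. A line *of weight* $w$ has admittance $w(3-4j)$, so that $\alpha_{ik}=\alpha=\arcsin(4/5)$. There are no loss limits, and all lines have the same angle limit $\overline\theta\le\alpha$. Hence A₁ and A₃ hold.

### 6.1 Illustration of Theorem 7

Take one line of weight 1 with $\overline\theta=\arcsin(3/5)$, $V_1=1$ and $V_2\in[5/8,1]$. Fix the injections at $P_1=0$ and $P_2=3/4$. The capacities are $c_{12}=3$ and $c_{21}=75/64$, so the line is not critical. The feasible matrices of (SDP) are given by

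$$W_{11}=1,\qquad W_{22}=\tfrac54-8t,\qquad W_{21}=1-4t+3jt,\qquad\tfrac1{32}\le t\le\tfrac1{10}.$$

They are all optimal, and $\det W=1/4-25t^2$ vanishes only at $t=1/10$. The recursion returns $V_2^\star=5/8$. Problem (SDP′) therefore minimizes $W_{22}$ and selects $t=1/10$.

For fixed magnitudes, a solution of rank at least two proves that (OPF) is infeasible (Desveaux and Handa 2023, Theorem 6). This example shows that the same conclusion is false for variable magnitudes. Kocuk et al. (2016) found a similar segment of solutions in a two-node model with reactive constraints.

### 6.2 A network with two positions

Let $0<\omega\le\overline\theta\le\arcsin(3/5)$, $\sigma=\sin\overline\theta$ and $\gamma=\cos\overline\theta$. We set

$$
\begin{gathered}
f(u)=3u^2-(3\gamma-4\sigma)u,\qquad r=3\gamma+4\sigma,\\
\nu=\frac3{3\cos\omega+4\sin\omega},\qquad\tau=\frac{\nu\sin\omega}3,\qquad\kappa=\frac{f(1)-f(\nu)}{75\tau^2}.
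\end{gathered}
$$

On a line of weight 1 with $V_i=u$, $V_k=1$ and $\theta_{ik}=\overline\theta$, the flows are $F_{ik}=f(u)$ and $F_{ki}=3-ru$.

We have $5/8\le\nu<1$, $0<\tau\le1/8$ and $0\le3\gamma-4\sigma\le3$. Thus $f$ is convex and increasing on $[\nu,1]$. It is also positive there, since $3\nu\ge9/r>3\gamma-4\sigma$. A line of weight $w$ between a node regulated at 1 and a node with magnitude in $[\nu,1]$ has both capacities at least $wf(\nu)$.

Factoring $f(1)-f(\nu)$ gives the first estimate below, and $1-\nu\le1/\nu-1$ gives the second. The third follows from the first and from $2(1-\nu)\ge1-\nu^2=8\tau-25\tau^2\ge4\tau$:

$$3\nu(1-\nu)\le f(1)-f(\nu)\le6(1-\nu),\qquad1-\nu\le\tfrac43\sin\omega,\qquad\kappa\ge\frac{4\nu}{25(1-\nu)}.\tag{9}$$

**Lemma 8** *Consider a path $a\sim i\sim k$ whose lines have weights $\kappa$ and $1$, with $V_a=V_k=1$ and $V_i\in[\nu,1]$. Exactly two states satisfy $F_{ai}=0$ and $F_{ia}+F_{ik}=f(1)$. One has $V_i=1$ and $F_{ki}=3-r$. The other has $V_i=\nu$ and $F_{ki}=3-r\nu$.*

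*Proof* With $\phi=\theta_{ia}$, the equation $F_{ai}=0$ reads $V_i(3\cos\phi+4\sin\phi)=3$. The factor in parentheses is strictly increasing on $[-\overline\theta,\overline\theta]$. Each $V_i\in[\nu,1]$ therefore determines a unique $\phi\in[0,\omega]$. Equivalently,

$$V_ie^{j\phi}=1-4t+3jt,\qquad0\le t\le\tau.$$

The flow $F_{ia}$ equals the loss on its line, which is $75\kappa t^2$. By (M),

$$F_{ia}+F_{ik}\le\psi(t):=75\kappa t^2+f(|1-4t+3jt|),$$

with equality exactly when $\theta_{ik}=\overline\theta$. The modulus is convex in $t$ and $f$ is convex and increasing on $[\nu,1]$, so $\psi$ is strictly convex. The choice of $\kappa$ gives $\psi(0)=\psi(\tau)=f(1)$. Hence the value $f(1)$ is reached exactly when $t\in\{0,\tau\}$ and $\theta_{ik}=\overline\theta$. □

For instance, $\omega=\overline\theta=\arcsin(3/5)$ gives $\nu=5/8$ and $\kappa=39/25$. The two states have injections $(0,3,-9/5)$ and $(0,3,0)$. Impose $P_a=0$, $P_i=3$ and $-9/10\le P_k\le0$. Only the second state is feasible, whereas the relaxation also admits the midpoint. The minimal total loss is $3$ for (OPF) and $2.1$ for (SDP).

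### 6.3 Sharpness of Assumption A₂

The next result shows that neither end of a critical line can in general be left unregulated.

**Theorem 9** *Let $\Sigma$ be any tree with $m\ge3$, and let $(i,k)\in\mathcal E$. There are data satisfying A₁ such that:*

- *every node except $i$ is regulated;*
- *no line other than $\{i,k\}$ is critical;*
- *$\mathcal P$ consists of one point $q$, and some $p\in\operatorname{conv}(\mathcal P_\theta)\cap\mathcal P_P$ satisfies $p\prec q$.*

*In particular, $\mathcal O(\mathcal P)\ne\mathcal O(\widehat{\mathcal P})$.*

*Proof* Every node other than $i$ is regulated at 1. Every node other than $i$ and $k$ has its injection fixed at 0.

*1st case: $i$ has $n\ge1$ neighbors other than $k$.* Take $\overline\theta=\arcsin(3/5)$, so that $f(1)=3$. Give weight 1 to $\{i,k\}$ and weight $\kappa/n$ to all other lines. Impose

$$V_i\in[\nu,1],\qquad P_i=3,\qquad3-r\,\frac{1+\nu}2\le P_k\le3-r\nu.$$

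By induction from the leaves, the zero injections force a zero angle and zero flows on every line not incident to $i$. Hence $F_{ai}=0$ for each neighbor $a\ne k$ of $i$. These $n$ lines then have the same angle and act as one line of weight $\kappa$.

By Lemma 8, exactly two states meet the constraints at the nodes other than $k$. Only the one with $P_k=3-r\nu$ is feasible. The midpoint of their injections is $\underline P$, which we take as $p$.

All capacities are positive. Since $3-r\nu\le0$, the sum of the lower bounds over any cluster is at most 3. By (9), for $\omega$ small enough, every line other than $\{i,k\}$ has capacities at least 3. By Proposition 2, none of these lines is critical.

*2nd case: $i$ is a leaf.* Then $k$ has another neighbor $a$. Take $\overline\theta=\alpha$, give weight 1 to all lines, and fix $0<\delta\le1/6$. Impose

$$V_i\in[1-\delta,1],\qquad P_k=\tfrac{22}5,\qquad-3\le P_i\le0.$$

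Consider a state with $P\ge\underline P$. By induction from the leaves, on every line other than $\{i,k\}$ the flow towards $k$ is non-negative and the flow away from $k$ is non-positive. Hence $22/5\le F_{ki}\le3+7V_i/5$. This forces $V_i=1$, $\theta_{ki}=\alpha$ and $P_i=-2$. With all other angles equal to zero, these values give a feasible state. So $\mathcal P$ is a single point.

Now take $V_i=1-\delta$ and $\theta_{ki}=\alpha$, which gives $F_{ki}=(22-7\delta)/5$. Consider the three states with $\theta_{ak}=\alpha$, $-\alpha$ and $0$, all other angles being zero. Their flows $(F_{ak},F_{ka})$ are $(22/5,-2)$, $(-2,22/5)$ and $(0,0)$.

Average these states with coefficients $5\lambda$, $11\lambda$ and $1-16\lambda$, where $\lambda=7\delta/192$. The averaged flows on $\{a,k\}$ are $(0,7\delta/5)$. The averaged injection $p$ therefore agrees with $q$ outside $i$, and

$$-3\le p_i=-2-\delta+3\delta^2<-2.$$

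Finally, all capacities are positive, those of the lines other than $\{i,k\}$ equal $22/5$, and the lower bounds of any cluster sum to at most $22/5$. Proposition 2 again shows that these lines are not critical. □

The second case also shows that the order $\delta$ in Corollary 2 cannot be improved.

### 6.4 Sharpness of the cut inequality

If (6) holds for all clusters $C\ne S$, if A₁ and A₃ hold, and if $J$ is convex, then Theorem 7 reduces (OPF) to a linear-time recursion and two convex programs. An arbitrarily small violation of (6) changes the complexity. Like Lehmann et al. (2016), we use a reduction from the subset sum problem, but without any reactive constraint.

**Theorem 10** *Fix a rational $\varepsilon\in(0,1]$. It is NP-hard to decide whether $\mathcal O(\mathcal P)=\mathcal O(\widehat{\mathcal P})$, and it is NP-hard to solve (OPF) exactly for $J(P)=\sum_iP_i$. This holds for instances with rational data, the angle limit being given by its sine and cosine, in which:*

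- *A₁ and A₃ hold, and a feasible state is supplied;*
- *$\overline\theta\le\varepsilon$ and all magnitudes lie in $[1-\varepsilon,1]$;*
- *all capacities are positive, and every cluster $C\ne S$ satisfies*
$$\sum_{i\in C}\underline P_i\le(1+\varepsilon)\sum_{(i,k)\in\partial C}c_{ik}.$$

*Proof* Let $s_1,\dots,s_N$ and $T$ be positive integers with $T\le s:=\sum_\ell s_\ell$. Deciding whether some subset of the $s_\ell$ has sum $T$ is NP-complete (Garey and Johnson 1979).

*1st step: construction.* Choose $\overline\theta$ and then $\omega$ of the form $2\arctan(1/n)$, each time with the smallest integer $n\ge2$ such that

$$\sigma\le\frac\varepsilon{3s},\qquad\sin\omega\le\frac{\varepsilon\sigma}{4s}.$$

The numbers $\sigma,\gamma,r,\nu,\tau,\kappa$ are then rational and computable in polynomial time. We have $\overline\theta\le\pi\sigma/2\le\varepsilon$, and (9) gives

$$1-\nu\le\frac{\varepsilon\sigma}{3s}\le\frac\varepsilon9,\qquad\kappa\ge1.$$

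Take a central node $k$, regulated at 1. For each $\ell$, attach a path $a_\ell\sim i_\ell\sim k$ whose lines have weights $\kappa s_\ell$ and $s_\ell$. Impose $V_{a_\ell}=1$, $V_{i_\ell}\in[\nu,1]$, $P_{a_\ell}=0$, $P_{i_\ell}=s_\ell f(1)$ and

$$(3-r)s+r(1-\nu)T\le P_k\le(3-r\nu)s.$$

*2nd step: reduction.* By Lemma 8, the states that meet the constraints outside $k$ correspond to the subsets $I=\{\ell:V_{i_\ell}=\nu\}$. They satisfy

$$P_k=(3-r)s+r(1-\nu)\sum_{\ell\in I}s_\ell.$$

The full set gives a feasible state. The vector $\underline P$ is a convex combination of the injections of the empty set and of the full set, so $\mathcal O(\widehat{\mathcal P})=\{\underline P\}$. The two fronts therefore coincide exactly when some subset has sum $T$. This is also exactly the case in which (OPF) has optimal value $\sum_i\underline P_i$.

*3rd step: the cut inequalities.* Since $f(1)=3(1-\gamma)+4\sigma\ge4\sigma$, (9) gives

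$$f(1)-f(\nu)\le2\varepsilon\sigma\le\frac\varepsilon2f(1).$$

Hence $f(1)\le(1+\varepsilon)f(\nu)$. Both lines of the $\ell$-th path have capacities at least $s_\ell f(\nu)>0$.

A cluster that does not contain $k$ lies in one path $\ell$. Its lower bounds sum to at most $s_\ell f(1)$, and its boundary contains a line of that path. The required inequality follows.

If $k\in C\ne S$, the lower bounds outside $C$ are non-negative. Using $1-\gamma\le\sigma^2$ and $r\le5$, we get

$$\sum_{i\in C}\underline P_i\le\sum_{i\in S}\underline P_i=6(1-\gamma)s+r(1-\nu)T\le2\sigma+\tfrac53\sigma\le f(1).$$

The boundary of $C$ contains a line of capacity at least $f(\nu)$, so the inequality holds in this case too. □

## 7 Conclusion

We have studied the active power OPF problem on a tree with variable voltage magnitudes and two-sided injection bounds. Provided that a reference state exists, the relaxation preserves the Pareto-front as soon as the magnitudes are fixed at the ends of the critical lines. The proof moves the other magnitudes towards those of the reference state, and the same idea gives a second program whose solutions are optimal and have rank one. Without the hypothesis on critical lines, the statement fails on every tree with at least three nodes, and the problem is NP-hard.

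Two questions are not addressed here:

- to find a test for exactness that is less restrictive than (6) when the loss limits are tight compared with the voltage intervals;
- to include reactive power bounds, which the change of angle in Lemma 3 does not preserve.
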